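# Exact Equilibria of Anonymous Two-Action Games with Linear Utilities via a Planar Crossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fasoulakis, Markakis, Panageas, Santorinaios and Yan [2026] proved that an exact Nash equilibrium of an $n$-player anonymous game with two actions and linear utilities can be computed in polynomial time. Their algorithm enumerates supports and takes $O(n^4)$ operations, or $O(n^3)$ after a refinement. We give a short, self-contained proof of their theorem. The players who prefer to follow the crowd determine a curve in the plane, and those who prefer to avoid it determine a staircase. The curve must meet the staircase, and every common point gives an equilibrium. One binary search finds such a point in $O(n\log n)$ operations. The same argument also yields their convergence theorem for sequential best-response dynamics, with a better dependence on $n$.

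## 1 Introduction

A person choosing between two roads, or two technologies, usually cares about how many others make each choice and not about who they are. *Anonymous games* model such situations while allowing every player her own utility function.

With a constant number of actions, these games have a polynomial-time approximation scheme [Daskalakis and Papadimitriou, 2015]. High accuracy is harder to achieve. Chen et al. [2015] proved PPAD-hardness for exponentially small error, and Liu [2026] showed that two actions suffice for this. Liu [2026] and Cheng [2026] also give evidence against a fully polynomial approximation scheme when there are more actions.

Fasoulakis et al. [2026] found a class that can be solved exactly: games with two actions and linear utilities. Their proof, the only one we know of, uses seven lemmas and three algorithms. It treats games with one type of player separately, restricts the equilibrium supports of each type, and tests $O(n^3)$ candidate supports with a dedicated solver. This leads us to ask:

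*Is there one elementary argument that both produces an equilibrium and locates it, without examining supports?*

**Our contributions.** We give such an argument, consisting of two short lemmas and a binary search.

**Theorem 1** (Informal; Formal Version in Theorem 3)**.** *Every $n$-player anonymous game with two actions and linear utilities has an exact Nash equilibrium that can be found with $O(n\log n)$ arithmetic operations and comparisons.*

This implies Theorem 3 and Corollary 1 of Fasoulakis et al. The equilibrium we find also has the structure asserted in their Lemma 4. We make no genericity assumption and use no result of theirs.

Their second theorem states that sequential best-response (SBR) dynamics visit an $\epsilon$-approximate equilibrium when run for $T\ge 2n^{7/2}/\epsilon$ iterations. It follows from the same two lemmas.

**Theorem 2** (Informal; Formal Version in Theorem 4)**.** *For the SBR dynamics, $T\ge 3n^2/\epsilon$ iterations suffice.*

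**Technical Overview.** Action 1 becomes more attractive to a *maximizer*, and less attractive to a *minimizer*, as more opponents choose it. Let $X$ and $Y$ be the expected numbers of minimizers and of maximizers who choose action 1. We study each group by itself in the $(X,Y)$-plane. The minimizers can all best respond along a staircase that runs from the top of the plane to the bottom. The maximizers can all best respond along a polygonal curve that runs from one side of the staircase to the other. The two therefore meet, and bisecting the vertices of the curve finds a segment on which they do.

The player types, the function $\phi$, the numbers $C_k$ and the profiles $\boldsymbol p(S)$ used below all appear in Fasoulakis et al. [2026]. The two kinds of staircase edge correspond to the equilibrium criteria in their Lemmas 1 and 2. Our observation is that, in the coordinates $(X,Y)$, these criteria join into a single line that separates the plane and does not depend on the maximizers. This replaces their inductive existence proof. Since a point of the line specifies a whole profile, it also removes the characterization of the maximizers' supports, the enumeration, the support solver and the one-type special cases.

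Related ideas have a longer history. Expressing a player's response through a total that includes her own contribution goes back to Selten [1970] and Novshek [1985]. Kearns and Mansour [2002] obtain approximate equilibria of bounded-influence games from the crossing of a step function with the diagonal. Vanelli et al. [2019] characterize the pure equilibria of the present games, which need not exist, through the totals of the two groups. They also give a one-dimensional fixed-point argument for a continuum of players. Bisection over breakpoints is standard for quadratic knapsack problems [Helgason et al., 1980], and Adsul et al. [2011] use binary search along a path to solve rank-one bimatrix games.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\langle t\rangle=\min\{1,\max\{0,t\}\}$. Vectors are set in boldface.

**Anonymous Games.** There are $n\ge2$ players, each with actions $0$ and $1$. Player $i$ receives $u_i(s,c)\in[0,1]$ when she chooses $s$ and exactly $c$ opponents choose $1$. In a mixed profile $\boldsymbol p\in[0,1]^n$, each player $i$ independently chooses $1$ with probability $p_i$. She *mixes* if $0<p_i<1$, and she *sees* the mass $z_i=\sum_{j\ne i}p_j$.

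**Linear Utilities.** The input consists of rational coefficients with $u_i(s,c)=a_{i,s}c+b_{i,s}$. Put $a_i=a_{i,1}-a_{i,0}$ and $b_i=b_{i,0}-b_{i,1}$. The expected advantage of action 1 over action 0 for player $i$ is then
$$\Delta_i=a_iz_i-b_i .$$

**Nash Equilibrium.** The most that player $i$ can gain by deviating is her *regret*,
$$\max\{(1-p_i)\Delta_i,\;-p_i\Delta_i\}. \tag{1}$$
She *best responds* if it is zero. A profile is an $\epsilon$-approximate Nash equilibrium if every regret is at most $\epsilon$, and an exact Nash equilibrium if every regret is zero.

## 3 A near-linear time algorithm for two actions via a planar crossing

We first express best responses in terms of thresholds.

**Definition 1** (Types and thresholds)**.** *Player $i$ is a minimizer if $a_i<0$ and a maximizer otherwise. If $a_i\neq0$, her threshold is $\tau_i=b_i/a_i$. If $a_i=0$, we set $\tau_i=-1$ when $b_i\le0$, and $\tau_i=n$ when $b_i>0$.*

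By (1), player $i$ best responds whenever she satisfies the condition for her type:
$$\text{maximizer:}\qquad p_i>0\Rightarrow z_i\ge\tau_i\quad\text{and}\quad p_i<1\Rightarrow z_i\le\tau_i; \tag{2}$$
$$\text{minimizer:}\qquad p_i>0\Rightarrow z_i\le\tau_i\quad\text{and}\quad p_i<1\Rightarrow z_i\ge\tau_i. \tag{3}$$
This includes the case $a_i=0$, where (2) and $0\le z_i\le n-1$ force her to play a dominant action.

Number the minimizers $1,\dots,m$ so that $\tau_1\ge\dots\ge\tau_m$, and number the maximizers $m+1,\dots,n$. Either group may be empty.

### 3.1 Equilibria as crossing points

The first object depends only on the maximizers' thresholds, and the second only on the minimizers' thresholds.

**Definition 2** (Curve)**.** *For $S\in[0,n]$, let*
$$\phi(S)=\sum_{j>m}\langle S-\tau_j\rangle,\qquad \gamma(S)=\bigl(S-\phi(S),\ \phi(S)\bigr).$$

**Definition 3** (Staircase)**.** *Let $C_k=\tau_k-(k-1)$ for $k\in[m]$, and let $C_0=+\infty$ and $C_{m+1}=-\infty$. The staircase $\Gamma\subset\mathbb R^2$ is the union of the $2m+1$ edges*
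$$V_k=\{(k,Y): C_{k+1}\le Y\le C_k\}\qquad(0\le k\le m),$$
$$H_k=\{(X,C_k): k-1\le X\le k\}\qquad(1\le k\le m).$$

To the point $(X,Y)=\gamma(S)$ we attach the profile $\boldsymbol p(S)$ given by
$$p_i=\langle X-i+1\rangle\quad(i\le m),\qquad\qquad p_j=\langle S-\tau_j\rangle\quad(j>m). \tag{4}$$
The minimizers take up the mass $X$ in order, at most one unit each, so at most one of them mixes.

**Lemma 1** (Crossings are equilibria)**.** *If $\gamma(S)\in\Gamma$, then $\boldsymbol p(S)$ is an exact Nash equilibrium.*

The proof, given in Section A, substitutes (4) into (2) and (3).

The $C_k$ are strictly decreasing. Hence $(X,Y)\in\Gamma$ exactly when $\ell(Y)\le X\le r(Y)$, where
$$\ell(Y)=|\{k\in[m]:C_k>Y\}|,\qquad r(Y)=|\{k\in[m]:C_k\ge Y\}|.$$
Call $(X,Y)$ a *left point* if $X<\ell(Y)$, and a *right point* if $X>r(Y)$. Call an interval $[\alpha,\beta]\subseteq[0,n]$ a *bracket* if $\gamma(\alpha)$ is not a right point and $\gamma(\beta)$ is not a left point.

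**Lemma 2** (Crossings exist)**.** *The interval $[0,n]$ is a bracket, and every bracket contains an $S$ with $\gamma(S)\in\Gamma$.*

This is a connectedness argument, also given in Section A.

**Example 1.** *Consider the game of Fasoulakis et al. [2026, Example 1], with two minimizers of threshold $2$ and two maximizers of threshold $\frac32$. The staircase has corners $(0,2),(1,2),(1,1),(2,1)$. The curve has vertices $(0,0),(\frac32,0),(\frac12,2),(2,2)$. They meet at $(1,1)$ and along $[\frac12,1]\times\{2\}$. These points give the equilibria $(1,0,\frac12,\frac12)$ and $(x,0,1,1)$ for $\frac12\le x\le1$.*

### 3.2 The algorithm

The curve bends only at the values $\tau_j$ and $\tau_j+1$ with $j>m$. We shrink a bracket until the curve is a single segment on it, and then intersect that segment with the staircase.

> **Algorithm 1:** Computing a crossing
>
> 1. Compute the thresholds, sort the minimizers, and compute the $C_k$.
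> 2. Let $0=s_0<\dots<s_q=n$ be the distinct numbers in $[0,n]$ among $0$, $n$, and $\tau_j,\tau_j+1$ for $j>m$. Set $(\mathit{lo},\mathit{hi})=(0,q)$.
> 3. While $\mathit{hi}-\mathit{lo}>1$, let $h=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$. Set $\mathit{lo}=h$ if $\gamma(s_h)$ is a left point, and $\mathit{hi}=h$ otherwise.
> 4. Try each edge of $\Gamma$ to find an $S\in[s_{\mathit{lo}},s_{\mathit{hi}}]$ with $\gamma(S)\in\Gamma$. Return $\boldsymbol p(S)$.

**Theorem 3.** *For every $n$-player anonymous game with two actions and linear utilities, Algorithm 1 returns an exact rational Nash equilibrium in which at most one minimizer mixes. It uses $O(n\log n)$ arithmetic operations and comparisons, on numbers whose bit length is polynomial in the input size.*

The proof is in Section A.

## 4 Sequential best-response dynamics

The SBR dynamics of Fasoulakis et al. [2026, Algorithm 4] take the following form in our notation.

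> **Algorithm 2:** SBR dynamics
>
> For $t=1,\dots,T$:
>
> 1. Set $S_t=tn/T$ and reset $\boldsymbol p$ to $\boldsymbol 0$.
> 2. Each maximizer $j$ sets $p_j=\langle S_t-\tau_j\rangle$.
> 3. For $i=1,\dots,m$ in turn, minimizer $i$ sets $p_i=\langle S_t-z_i\rangle$, where $z_i$ is the mass she currently sees.

Iteration $t$ ends at the profile $\boldsymbol p(S_t)$. The dynamics therefore sample the curve $\gamma$ at equally spaced parameters, and one sample falls near a crossing. Section B turns this into the following bound.

**Theorem 4.** *If $\epsilon>0$ and $T\ge3n^2/\epsilon$, then some iteration of Algorithm 2 ends at an $\epsilon$-approximate Nash equilibrium.*

Since $3n^2\le2n^{7/2}$ for $n\ge2$, this implies Theorem 4 of Fasoulakis et al.

## 5 Conclusion

The crossing of a curve with a staircase gives the existence of a structured equilibrium, its exact computation, and the guarantee for the SBR dynamics. The argument relies on each group being summarized by one number. It does not address the conjecture of Fasoulakis et al. that linear anonymous games with more than two actions are PPAD-hard.

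## A Omitted proofs from Section 3

*Proof of Lemma 1.* Let $(X,Y)=\gamma(S)\in\Gamma$. Since $0\le X\le m$, the minimizers' probabilities in (4) sum to $X$. The maximizers' probabilities sum to $Y$, and $X+Y=S$. Thus every player $i$ sees $z_i=S-p_i$.

A maximizer $j$ has $p_j=\langle S-\tau_j\rangle$. So $p_j>0$ implies $p_j\le S-\tau_j$, and $p_j<1$ implies $p_j\ge S-\tau_j$. This is (2).

For the minimizers, we check (3) on each kind of edge.

- On $V_k$, a minimizer $i\le k$ has $p_i=1$ and sees $Y+k-1\le\tau_k\le\tau_i$. A minimizer $i>k$ has $p_i=0$ and sees $Y+k\ge\tau_{k+1}\ge\tau_i$.
- On $H_k$, minimizer $k$ has $p_k=X-k+1$ and sees $z_k=Y+k-1=\tau_k$. A minimizer $i<k$ has $p_i=1$, so $z_i\le z_k=\tau_k\le\tau_i$. A minimizer $i>k$ has $p_i=0$, so $z_i\ge z_k=\tau_k\ge\tau_i$. ∎

*Proof of Lemma 2.* We have $0\le\phi\le n-m$. Hence the first coordinate of $\gamma(0)$ is at most $0$, and that of $\gamma(n)$ is at least $m$. Since $0\le\ell\le r\le m$, the interval $[0,n]$ is a bracket.

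The left points and the right points partition $\mathbb R^2\setminus\Gamma$. Both sets are open: a small change in $Y$ preserves every strict inequality between $Y$ and a $C_k$, so it cannot decrease $\ell(Y)$ or increase $r(Y)$. If the connected set $\gamma([\alpha,\beta])$ misses $\Gamma$, it therefore consists entirely of left points or entirely of right points. For a bracket, $\gamma(\beta)$ rules out the first possibility and $\gamma(\alpha)$ rules out the second. ∎

*Proof of Theorem 3.* By Lemma 2, $[s_{\mathit{lo}},s_{\mathit{hi}}]$ is initially a bracket. Step 3 preserves this, because a left point is not a right point. So the $S$ sought in Step 4 exists by Lemma 2, and $\boldsymbol p(S)$ is an equilibrium by Lemma 1. By (4), at most one minimizer mixes.

Steps 1 and 2 take $O(n\log n)$ operations. Since $q\le2n+1$, Step 3 has $O(\log n)$ rounds, each evaluating $\phi$ and $\ell$ in $O(n)$ operations. On the final interval $\gamma$ is affine. For each of the $2m+1$ edges, Step 4 thus solves at most six linear inequalities in the single unknown $S$. This takes $O(1)$ operations per edge, and we use the least solution of the first feasible system.

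Each vertex $\gamma(s_h)$ has coordinates that are signed sums of $O(n)$ thresholds and integers of size $O(n)$. The inequalities in Step 4, the value $S$ and each output probability come from these, the thresholds and such integers by a constant number of further operations. All numbers are therefore rational and of polynomial bit length. ∎

## B Omitted proof from Section 4

*Proof of Theorem 4.* Fix $t$ and let $(X,Y)=\gamma(S_t)$. After the maximizers move, their total mass is $Y$, so minimizer $i$ chooses $\langle X-\sum_{h<i}p_h\rangle$. If $X\le0$, all these choices are $0$, as in (4). If $X>0$, induction gives $\sum_{h<i}p_h=\min\{X,i-1\}$ and $p_i=\langle X-i+1\rangle$. In both cases iteration $t$ ends at $\boldsymbol p(S_t)$.

By Lemmas 1 and 2, $\boldsymbol p(S^*)$ is an exact equilibrium for some $S^*\in[0,n]$. Choose $t\in[T]$ with $|S_t-S^*|\le n/T$. The slopes of $S-\phi(S)$ lie in $[1-n,1]$, so every coordinate of $\boldsymbol p(S)$ is $n$-Lipschitz in $S$. Thus each $p_i$ changes by at most $\delta=n^2/T$ between $S^*$ and $S_t$.

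Since utilities lie in $[0,1]$, we have $|a_iz-b_i|\le1$ for $z\in[0,n-1]$. Hence $|\Delta_i|\le1$ and $|a_i|(n-1)\le2$. The mass $z_i$ changes by at most $(n-1)\delta$, so $\Delta_i$ changes by at most $2\delta$. Each of the two products in (1) therefore changes by at most $3\delta$. All regrets vanish at $\boldsymbol p(S^*)$, so at $\boldsymbol p(S_t)$ they are at most $3n^2/T\le\epsilon$. ∎
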